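\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\varphi}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}

\title[Limits of local search for row-sparse generalized inverses]{Limits of
local search for row-sparse generalized inverses: the value of one extra row,
and a threshold for the $2{,}1$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Generalized inverse, row sparsity, 2,1-norm, local search, lower
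bound, equiangular tight frame}

\begin{document}

\begin{abstract}
Fampa and Lee showed that a local search on volume selects $k$ rows for an
ah-symmetric reflexive generalized inverse of a rank-$r$ matrix with a loss
of at most $\sqrt{kr/(k-r+1)}$, simultaneously for all norms on the rows. We
study the best factor $\rho^*(r,k)$ that any method can guarantee in this
sense, over matrices with arbitrarily many columns. For $r\ge2$, their factor
equals $\rho^*(r,k)$ if and only if $\R^r$ has an equiangular tight frame of
$k+1$ vectors. With one extra row their factor is about $r/\sqrt2$; we prove
that $\lfloor(2r+1)/3\rfloor\le\rho^*(r,r+1)\le(2r+1)/3$, and the upper bound
is achieved by a local search with a new objective. For every fixed
$d=k-r+1\ge2$ and $r\to\infty$, we lower the leading constant from
$1/\sqrt d$ to at most $1/\sqrt{d+1/20}$; when $d$ is a power of $4$, no
method can go below $1/\sqrt{d+4}$. Finally, we determine exactly when swap
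local search on the $2{,}1$-norm itself has a guarantee. For $2\le r\le k$,
its exact local minimizers have unbounded loss if $k\le\binom{r+1}2-2$, loss
at most $30$ if $k=\binom{r+1}2-1$, and no loss if $k\ge\binom{r+1}2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. An \emph{ah-symmetric reflexive
generalized inverse} of $A$ is a matrix $H\in\R^{n\times m}$ that satisfies
the first three equations of Penrose \cite{Penrose}:
\[
  \text{(P1)}\ AHA=A,\qquad \text{(P2)}\ HAH=H,\qquad
  \text{(P3)}\ (AH)^\top=AH .
\]
Such an $H$ maps each right-hand side to a least-squares solution, and each
zero row of $H$ removes a variable from all of these solutions.

Call a set $K$ of column indices a \emph{support} if the corresponding
columns of $A$ have rank $r$. For a norm $\mu$ on $\R^m$, let $z_\mu(K)$ be
the minimum of $\sum_i\mu(H_{i\cdot})$ over the matrices $H$ as above whose
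rows outside $K$ vanish, and let $z^*_\mu$ be the minimum without this
restriction. The ratio $z_\mu(K)/z_\mu^*$ is the \emph{loss} of $K$. For the
Euclidean norm the objective is the $2{,}1$-norm, and we write $z(K)$ and
$z^*$.

Supports of size $r$ with loss at most $r$ are found by determinant local
search in \cite{XFLP} for the $1$-norm and in \cite{PFLX25} for the
$2{,}1$-norm. Fampa and Lee \cite{FL} treat every size $k\ge r$. They bound
the loss, for all $\mu$ at once, by a \emph{certificate} $\rho(K)$, and they
prove that a local maximizer of volume among $k$-subsets has
\[
  \rho(K)\le B(r,k):=\sqrt{\frac{kr}{k-r+1}}\,.
\]
For $k>r$, their lower bounds leave a multiplicative gap. At $k=r+1$, for
example, the lower bounds have order $\sqrt r$, while $B(r,k)$ has order $r$.
We therefore study
\[
  \rho^*(r,k):=\sup_A\ \min\{\rho(K):K\text{ a support of }A,\ |K|=k\},
\]
where $A$ ranges over all rank-$r$ matrices with more than $k$ columns. This
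is exactly the best guarantee for a support that must serve every row norm.
It is also the best guarantee for the $2{,}1$-norm among selection rules
that, like volume maximization, depend only on the null space of $A$
(Proposition~\ref{prop:exact}). We then turn to the most natural search
outside this class, which swaps columns so as to decrease $z(K)$. A
restricted form of it is the polishing step in \cite[Section~5]{FL}.

\medskip\noindent\textbf{Contribution.}
\begin{enumerate}
\item \emph{The equality cases} (Theorem~\ref{thm:etf}). For $2\le r\le k$,
  we have $\rho^*(r,k)=B(r,k)$ if and only if $\R^r$ has an equiangular
  tight frame of $k+1$ vectors. For every other such pair $(r,k)$, a
  strictly smaller factor holds for all matrices.
\item \emph{One extra row} (Theorem~\ref{thm:one} and
  Corollary~\ref{cor:one}). For every $r$,
  \[
    \Big\lfloor\frac{2r+1}3\Big\rfloor\le\rho^*(r,r+1)\le\frac{2r+1}3 ,
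  \]
  so the value is exact when $r\equiv1\pmod3$. The upper bound holds at every
  local maximizer of an explicit function of the $r\times r$ minors. Volume
  does not achieve it: for odd $r$, a global volume maximizer can have
  certificate $\sqrt{r(r+1)/2}$ (Example~\ref{ex:vol}).
\item \emph{A fixed number of extra rows} (Theorem~\ref{thm:few} and
  Corollary~\ref{cor:few}). Fix $d=k-r+1\ge2$ and let $r\to\infty$, so that
  $B(r,k)\sim r/\sqrt d$. Another local search achieves
  $(1+o(1))\,r/\sqrt{d+\eta_d}$, where $\eta_d$ increases from $1/20$ towards
  $1/3$. If $d$ is a power of $4$, then $\eta_d$ cannot be replaced by a
  number larger than $4$, whatever the method.
\item \emph{A threshold} (Theorem~\ref{thm:threshold}). For $2\le r\le k$,
  a $k$-subset at which no swap decreases $z$ can have arbitrarily large
  loss if and only if $k\le\binom{r+1}2-2$. The examples have only $k+2$
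  columns. At $k=\binom{r+1}2-1$ the loss is at most $30$, and for larger
  $k$ it equals $1$.
\end{enumerate}

\medskip\noindent\textbf{What is inherited and what is new.}
The certificate and the bound $B(r,k)$ come from \cite{FL}. Geometrically,
$\rho^*$ measures how well a symmetric polytope is approximated by $k$ pairs
of its vertices; Barvinok \cite{Barvinok} studies this question for larger
numbers of vertices.

The closest work for items (2) and (3) is that of Bukh and Cox \cite{BC} on
nearly orthogonal vectors. In our language, it concerns the case $n=k+1$, in
which a single column is discarded. The lower-bound instances in
Corollary~\ref{cor:one} and Proposition~\ref{prop:bc} are their
constructions, described through null spaces. For $n=k+1$, the value
$(2r+1)/3$ is also due to them, their bound for general $d$ has a better
constant than Theorem~\ref{thm:few}, and we borrow their idea of applying a
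fourth-moment inequality to the null space. What is new here is the
treatment of arbitrary $n$, where one support has to represent all of the
discarded columns. This requires objectives that prevent swaps from cycling.
Changing the objective to improve local optima is the general idea of
non-oblivious local search \cite{KMSV}.

For item (4), swaps that directly decrease the $1$-norm are examined for
$k=r$ in \cite{XFLP}, and bad local optima for A-optimal design with equal
weights appear in \cite{MSTX}. Minimizing the $2{,}1$-norm corresponds to
A-optimal design with free weights \cite{Sagnol}, so in our setting the
weights are reoptimized after every swap. The case $k\ge\binom{r+1}2$ is the
classical Carath\'eodory argument of design theory. The other two cases,
which locate the threshold, are new to our knowledge.

\medskip\noindent\textbf{Notation.}
We put $N:=\{1,\ldots,n\}$, $q:=k+1$, and $d:=k-r+1=q-r$. The columns of a
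matrix $R$ are $r_j$, and $R_K$ consists of those with $j\in K$. We
abbreviate $K\cup\{l\}$ to $K+l$ and $K\setminus\{j\}$ to $K-j$. An
unsubscripted norm is Euclidean, and $x_+:=\max\{x,0\}$. A support $K$ is a
\emph{$(1+\epsilon)$-local maximizer} of a function $\Phi$ if
$\Phi(K-j+l)\le(1+\epsilon)\Phi(K)$ for all $j\in K$ and $l\notin K$.

\section{The certificate and the null space}\label{sec:red}

Write $A=U_1R$, where $U_1\in\R^{m\times r}$ has orthonormal columns. The
ah-symmetric reflexive generalized inverses of $A$ are the matrices
$XU_1^\top$ with $RX=I_r$; see \cite{PFLX24} and \cite[Section~2]{FL}. Put
$\vol(K):=\det(R_KR_K^\top)$ and, for a support $K$,
\[
  \beta_K(l):=\min\{\norm c_1:R_Kc=r_l\},\qquad
  \rho(K):=\max\Big\{1,\max_{l\notin K}\beta_K(l)\Big\}.
\]
The leverage scores $h_i(K):=r_i^\top(R_KR_K^\top)^{-1}r_i$, $i\in K$, sum to
$r$. Both $\rho$ and the leverage scores depend only on the null space of
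$A$. We use two results of \cite[Sections~3 and~4]{FL}: first,
$z_\mu(K)\le\rho(K)z_\mu^*$ for every norm $\mu$; second,
$\rho^*(r,k)\le B(r,k)$. The first has an elementary converse.

\begin{prop}\label{prop:exact}
For every support $K$, the certificate $\rho(K)$ equals
$\sup_\mu z_\mu(K)/z_\mu^*$. It also equals the supremum of $z(K)/z^*$ over
the matrices with the same null space as $A$.
\end{prop}

\begin{proof}
Both suprema lie in $[1,\rho(K)]$, so assume that $\rho(K)=\beta_K(l)>1$.
For $t>0$, let $L:=r_lr_l^\top/\norm{r_l}+tI_r$, so that
$|\ip{r_l}x|\le\norm{Lx}\le|\ip{r_l}x|+t\norm x$. Consider the cost
$\norm{XL}_{2,1}$ on the solutions of $RX=I_r$. If $X$ vanishes outside $K$,
then $R(Xr_l)=r_l$ shows that its cost is at least
$\norm{Xr_l}_1\ge\beta_K(l)$. Inverting a basis that contains $r_l$ gives a
solution $X^0$ with $X^0r_l=e_l$, whose cost is at most
$1+t\norm{X^0}_{2,1}$.

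This cost is the objective for the norm
$\mu(y):=\norm{LU_1^\top y}+\norm{y-U_1U_1^\top y}$. It is also the
$2{,}1$-norm objective for the matrix $L^{-1}R$, whose right inverses are
the matrices $XL$. Let $t\to0$.
\end{proof}

All swaps that bring a column $l$ into $K$ take place within $J:=K+l$, and
we describe them through the $d$-dimensional null space of $R_J$. Let the
columns of $V\in\R^{J\times d}$ be a basis of this space with
$V^\top V=qI_d$. Then $P:=VV^\top/q$ is the orthogonal projector onto it.
Let $v_i$ be the rows of $V$, and put
\[
  s_i:=\norm{v_i}^2,\qquad
  u^j_i:=\ip{v_i}{v_j}/\sqrt{s_j}\quad\text{if }s_j>0 .
\]
We write $\E$ and $\Var$ for the mean and variance over a uniform $i\in J$.
Thus $\E s=d$, $\E(u^j)^2=1$, and $(u^j_i)^2\le s_i$, with equality for
$i=j$.

\begin{lemm}\label{lem:null}
Let $J$ be a support of size $q$.
\begin{enumerate}
\item[(a)] For $S\subseteq J$, $\vol(J\setminus S)=\vol(J)\det P[S,S]$. In
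  particular, $\vol(J-j)=\vol(J)s_j/q$.
\item[(b)] If $s_j>0$ and $i\ne j$, then $q(1-h_i(J-j))=s_i-(u^j_i)^2$.
\item[(c)] If $s_j>0$, then
  $1+\beta_{J-j}(j)=\min\{\norm x_1:R_Jx=0,\ x_j=1\}\le q\,\E|u^j|/\sqrt{s_j}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Since $P=I-R_J^\top(R_JR_J^\top)^{-1}R_J$, part (a) is the matrix determinant
lemma. The null vectors with $x_j=0$ are those orthogonal to $u^j$, which is
a multiple of $Pe_j$. Their projector is $P-u^j(u^j)^\top/q$, and its
diagonal gives (b). The equality in (c) restates the definition of $\beta$,
and $x=u^j/\sqrt{s_j}$ gives the inequality.
\end{proof}

\section{When the volume bound is best possible}\label{sec:etf}

Unit vectors $f_i$ form a \emph{tight frame} if $\sum_if_if_i^\top$ is a
multiple of the identity. The frame is \emph{equiangular} if
$|\ip{f_i}{f_j}|$ is the same for all $i\ne j$. For $q$ vectors in $\R^r$,
this common value is $\sqrt{(q-r)/(r(q-1))}=1/B(r,k)$; see \cite{FM}.

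\begin{theo}\label{thm:etf}
Let $2\le r\le k$. Then $\rho^*(r,k)=B(r,k)$ if and only if $\R^r$ has an
equiangular tight frame of $k+1$ vectors.
\end{theo}

\begin{proof}
Write $B:=B(r,k)>1$. If the columns of $R$ form such a frame and
$R_Kc=r_l$ with $l\notin K$, then taking inner products with $r_l$ gives
$1\le\norm c_1/B$. This is the coherence bound of \cite[Section~4.2]{FL},
and it shows that $\rho^*(r,k)=B$. Conversely, suppose that $\rho^*(r,k)=B$.

\emph{A limiting instance.} Take matrices $R^{(t)}$ whose best certificates
tend to $B$. Multiply each by the inverse of an $r\times r$ submatrix of
largest absolute determinant. The columns then lie in $[-1,1]^r$ and include
the standard basis. Along a subsequence, the sets of columns converge in the
Hausdorff metric to a compact set $\mathcal X$ that spans $\R^r$.

Consider $k$-tuples $K$ of points of $\mathcal X$, with repetitions allowed,
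and extend the notation $\vol$, $h_i$, and $\beta_K(x)$ to tuples and points.
Every spanning tuple $K$ has a point $x\in\mathcal X$ with $\beta_K(x)\ge B$.
Indeed, approximate $K$ by tuples $K_t$ of columns of $R^{(t)}$. For large
$t$, the tuple $K_t$ spans and is contained in a support of size $k$, so
some column $x_t$ has $\beta_{K_t}(x_t)\ge B-o(1)$. Now pass to a limit,
using the continuity of $\beta_K(x)$ at spanning tuples.

\emph{Breaking ties.} Among the tuples that maximize $\vol$, choose $K$ to
maximize $\sum_ih_i(K)^2$. Append a point $x$ as above, give it the index
$l$, and put $J:=K+l$. Lemma~\ref{lem:null}(a) gives $s_l\ge s_j$ for all
$j$, so $s_l\ge d$. By part (c) and the Cauchy--Schwarz inequality,
\[
  B^2\le\frac1{s_l}\Big(\sum_{i\in K}|u^l_i|\Big)^2
  \le\frac{k(q-s_l)}{s_l}\le\frac{k(q-d)}d=B^2 .
\]
Hence every $s_j$ equals $d$, and $|u^l_i|$ is constant on $K$. By part (b),
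$h_i(K)=r/k$ for all $i$.

Equal leverage scores are the unique minimizer of $\sum_ih_i^2$ subject to
$\sum_ih_i=r$. Every tuple $J-j$ also maximizes $\vol$, so the choice of $K$
forces its leverage scores to equal $r/k$ as well. By part (b), $|P_{ij}|$ is
then the same for all $i\ne j$. Thus $I-P$ is a rank-$r$ projector with
diagonal $r/q$ and off-diagonal entries of constant modulus. It follows that
$(q/r)(I-P)$ is the Gram matrix of an equiangular tight frame.
\end{proof}

For $k>r\ge2$, such a frame requires
$k+1\le\min\{r(r+1)/2,\,d(d+1)/2\}$; see \cite{FM}. So $B(r,k)$ is never
optimal when $1\le k-r\le\sqrt{2r}-1$. The next example shows that an
improvement cannot in general come from a finer analysis of volume.

\begin{exam}\label{ex:vol}
Let $k$ be even with $r<k\le2r$. Since $k/2\ge d-1$, there is a tight frame
of unit vectors $f_1,\ldots,f_{k/2}$ in $\R^{d-1}$ \cite{BF}. Let $V$ have
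the row $v_l:=(\sqrt d,0)$ and the $k$ further rows
\[
  \Big(\sqrt{r/k},\ \pm\sqrt{q(d-1)/k}\;f_i\Big).
\]
Then $V^\top V=qI_d$, and every row has squared norm $d$. Let
$R\in\R^{r\times q}$ have the range of $V$ as its null space. By
Lemma~\ref{lem:null}(a), every $k$-subset maximizes $\vol$. In a null vector
with $x_l=1$, the two entries belonging to $f_i$ sum to $2\sqrt{r/(kd)}$.
Hence $\rho(N-l)\ge k\sqrt{r/(kd)}=B(r,k)$.
\end{exam}

\section{One extra row}\label{sec:one}

In this section $k=r+1$, so $q=r+2$ and $d=2$. The square root of $\vol(K)$
is the Euclidean norm of the vector of minors $(\det R_{K-i})_{i\in K}$. We
use a different norm of the same vector:
\[
  \Phi_1(K):=\max_{\emptyset\ne S\subseteq K}\
  \frac{\sum_{i\in S}|\det R_{K-i}|}{3|S|+q}\,.
\]
It is positive exactly on supports, and it can be evaluated by sorting the
absolute values of the minors.

\begin{theo}\label{thm:one}
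Let $\epsilon\ge0$, and let $K$ be a $(1+\epsilon)$-local maximizer of
$\Phi_1$ over $(r+1)$-subsets. Then
$\rho(K)\le\frac23(1+\epsilon)(r+2)-1$.
\end{theo}

\begin{proof}
Fix $l\notin K$, and put $J:=K+l$ and $\beta:=\beta_K(l)$. For $i,j\in J$,
define
\[
  W_{ij}:=\frac{\sqrt{\vol(J)}}q\,\det(v_i,v_j).
\]
The matrix $W$ is skew-symmetric, and its rows lie in the null space of
$R_J$. By Lemma~\ref{lem:null}(a), $|W_{ij}|=|\det R_{J-i-j}|$ for $i\ne j$.

By linear-programming duality, there is a vector $y$ with $\ip y{r_l}=-\beta$
and $|\ip y{r_j}|\le1$ for $j\in K$. Put $\sigma_j:=\ip y{r_j}$ for $j\in K$,
and $\sigma_l:=1$. From $\sum_jW_{ij}r_j=0$ we get
$(W\sigma)_i=(1+\beta)W_{il}$. Let $S$ attain the maximum in $\Phi_1(K)$, and
put $p:=|S|$. Choose $g_i\in\{\pm1\}$ with $g_iW_{il}=|W_{il}|$ for $i\in S$,
and set $g_i:=0$ otherwise. A linear function on a cube is maximized at a
vertex, so for some $\tau\in\{\pm1\}^J$,
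\begin{equation}\label{eq:one}
  (1+\beta)(3p+q)\,\Phi_1(K)=g^\top W\sigma\le g^\top W\tau .
\end{equation}

Split $S$ into the sets $S_\pm:=\{i\in S:g_i=\pm\tau_i\}$, of sizes $p_\pm$.
By skew-symmetry, the terms $g_iW_{ij}\tau_j$ with $i,j\in S_+$ sum to zero,
and so do those with $i,j\in S_-$. For $i\in S_\pm$, the set
$J\setminus S_\pm$ is admissible in the definition of $\Phi_1(J-i)$, and
$\Phi_1(J-i)\le(1+\epsilon)\Phi_1(K)$. Therefore
\[
  g^\top W\tau\le\sum_\pm\sum_{i\in S_\pm}\sum_{j\in J\setminus S_\pm}|W_{ij}|
  \le(1+\epsilon)\Phi_1(K)\sum_\pm p_\pm(4q-3p_\pm).
\]
Finally,
\[
  \sum_\pm p_\pm(4q-3p_\pm)\le4qp-\tfrac32p^2
  =\tfrac23q(3p+q)-\tfrac16(3p-2q)^2 .
\]
Together with \eqref{eq:one}, this gives $1+\beta\le\frac23(1+\epsilon)q$.
The asserted bound is at least $1$, so it holds for $\rho(K)$.
\end{proof}

\begin{coro}\label{cor:one}
For every $r\ge1$,
$\lfloor(2r+1)/3\rfloor\le\rho^*(r,r+1)\le(2r+1)/3$.
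\end{coro}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:one} to a maximizer of $\Phi_1$.
For the lower bound (cf.\ \cite{BC}), take $n=q$, and split $N$ into three
classes of sizes as equal as possible. Let the null space of $R$ consist of
the vectors that are constant on each class and whose three values sum to
zero. If one value is $1$, the other two have moduli summing to at least $1$.
The $1$-norm of such a vector is thus at least the total size of the two
smallest classes, which is $\lfloor2q/3\rfloor$. By Lemma~\ref{lem:null}(c),
every $(r+1)$-subset has certificate at least
$\lfloor2q/3\rfloor-1=\lfloor(2r+1)/3\rfloor$.
\end{proof}

\section{A fixed number of extra rows}\label{sec:few}

The proof of Theorem~\ref{thm:etf} breaks ties in favor of unequal leverage
scores. We now build this preference into the objective. For $d\ge2$, put
\[
  T:=d+1,\qquad\gamma:=\frac1{6T+2},\qquad
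  \eta_d:=\frac{d(d-1)}{(d+2)(3d+4)}\in\Big[\frac1{20},\frac13\Big).
\]
For a support $K$ of size $k$, define
\[
  \Psi(K):=\frac1q\sum_{i\in K}\big(T-q(1-h_i(K))\big)_+^2,\qquad
  \Phi_2(K):=\vol(K)\,e^{\gamma\Psi(K)} .
\]
On the other $k$-subsets, set $\Phi_2:=0$.

\begin{theo}\label{thm:few}
Let $r<k<n$ and $\epsilon\ge0$, and let $K$ be a $(1+\epsilon)$-local
maximizer of $\Phi_2$ over $k$-subsets. Then
\[
  \rho(K)\le(k+1)\sqrt{\frac{1+\epsilon}{d+\eta_d}}-1 .
\]
\end{theo}

\begin{proof}
The right-hand side is at least $1$, because $q\ge d+1$ and
$(d-1)^2\ge4\eta_d$. Fix $l\notin K$, and put $J:=K+l$, $u:=|u^l|$,
$a:=\E u$, and
\[
  Q:=\ln\frac{(1+\epsilon)s_l}{d\,a^2}\,.
\]
We shall prove that
\begin{equation}\label{eq:goal}
  Q\ge2\gamma\,\frac{d-1}{d+2}=\frac{\eta_d}d\,.
\end{equation}
This gives $(1+\epsilon)s_l/a^2\ge d+\eta_d$, and the theorem then follows
from Lemma~\ref{lem:null}(c).

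Let $g:=(T-s)_+$. For $s_j>0$, let
$\psi_j:=\E\big[(T-s+(u^j)^2)_+^2-g^2\big]\ge0$. By Lemma~\ref{lem:null}(b),
$\Psi(J-j)-\psi_j$ does not depend on $j$. So local maximality gives
\begin{equation}\label{eq:loc}
  \ln\big((1+\epsilon)s_l\big)+\gamma\psi_l\ge\ln s_j+\gamma\psi_j
  \qquad(j\in J,\ s_j>0).
\end{equation}

\emph{Bounding $\psi_l$.} Put $y:=u-1$. We claim that, at every index,
\begin{equation}\label{eq:point}
  (T-s+u^2)_+^2-g^2\le2u^2-1+2g+4gy+(2T+2)y^2 .
\end{equation}
The left-hand side is at most
\[
  2gu^2+u^4=2u^2-1+2g+4gy+\big(2g+(u+1)^2\big)y^2 .
\]
If $g+u^2\le T$, then $2g+(u+1)^2\le2T+2$, and \eqref{eq:point} follows.
Otherwise, $u^2\le s$ forces $g=0$ and $u^2>T$, and the left-hand side is at
most $T^2$. For $g=0$, the right-hand side is increasing in $u\ge1$, and by
the preceding computation it is at least $T^2$ at $u=\sqrt T$. This proves
the claim.

Since $\E y=a-1\le0$, we have
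$4\E[gy]\le4\E[(g-\E g)y]\le\Var(g)/T+4T\,\E y^2$. Also,
$\E y^2=2(1-a)\le-2\ln a$. Averaging \eqref{eq:point} now gives
\[
  \gamma\psi_l\le\gamma\big(1+2\E g+\Var(g)/T\big)-2\ln a .
\]
Substituting this into \eqref{eq:loc}, we obtain
\begin{equation}\label{eq:Q}
  Q\ge\ln\frac{s_j}d+\gamma\Big(\psi_j-1-2\E g-\frac{\Var(g)}T\Big)
  \qquad(j\in J,\ s_j>0).
\end{equation}

\emph{Case 1: $M:=\max_js_j>T$.} Put $\theta:=1-d/M$, so that
$T\theta\ge1$ and $\ln(M/d)\ge\theta$. From $g\le T(1-s/M)$ we get
$\E g\le T\theta$, and from $0\le g\le T$ we get $\Var(g)\le T\,\E g$. Apply
\eqref{eq:Q} with $s_j=M$:
\[
  Q\ge\theta-\gamma(1+3T\theta)\ge\theta(1-4T\gamma)
  =\theta(2T+2)\gamma\ge2\gamma .
\]

\emph{Case 2: $\max_js_j\le T$.} Now $g=T-s$, $\E g=1$, and
$\psi_j=\E[2g(u^j)^2+(u^j)^4]$. Put $\omega:=\Var(s)=\Var(g)$. We average
\eqref{eq:Q} with the weights $\pi_j:=s_j/(qd)$, using three estimates.
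First, $(s/d)\ln(s/d)$ has second derivative at least $1/(dT)$ on $(0,T]$, so
\[
  \sum_j\pi_j\ln\frac{s_j}d\ge\frac\omega{2dT}\,.
\]
Second, $\sum_j\pi_j(u^j_i)^2=s_i/d$, so
\[
  \sum_j\pi_j\,\E[2g(u^j)^2]=\frac2d\,\E[gs]=2-\frac{2\omega}d\,.
\]
Third, we use Sidelnikov's inequality \cite{Sidelnikov}: for unit vectors
$f_i\in\R^d$ and weights $w_i\ge0$,
\[
  \sum_{i,j}w_iw_j\ip{f_i}{f_j}^4\ge\frac3{d(d+2)}\Big(\sum_iw_i\Big)^2 .
\]
Take $f_i:=v_i/\sqrt{s_i}$, omitting the indices with $s_i=0$. Since
$s_i^2s_j+s_is_j^2\ge2(s_is_j)^{3/2}$ and $\E s^{3/2}\ge d^{3/2}$,
\[
  \sum_j\pi_j\,\E(u^j)^4=\frac1{q^2d}\sum_{i,j}s_i^2s_j\ip{f_i}{f_j}^4
  \ge\frac{3(\E s^{3/2})^2}{d^2(d+2)}\ge\frac{3d}{d+2}\,.
\]
Altogether,
\[
  Q\ge\gamma\Big(\frac{3d}{d+2}-1\Big)
  +\omega\Big(\frac1{2dT}-\frac{2\gamma}d-\frac\gamma T\Big).
\]
The coefficient of $\omega$ is nonnegative, because $T\ge d$ and
$\gamma\le1/(6T)$. So \eqref{eq:goal} holds in both cases.
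\end{proof}

\subsection{Limits of the improvement}

\begin{prop}[cf.\ \cite{BC}]\label{prop:bc}
Suppose that $\R^d$ has a tight frame of $p$ unit vectors $f_i$ with
$|\ip{f_i}{f_j}|\le\alpha$ for $i\ne j$, where $d<p\le k+1$. Then
\[
  \rho^*(r,k)\ge\Big\lfloor\frac{k+1}p\Big\rfloor
  \Big(1+\frac{p-d}{d\alpha}\Big)-1 .
\]
\end{prop}

\begin{proof}
Form a $q\times d$ matrix whose rows are frame vectors, each used at least
$\lfloor q/p\rfloor$ times, and let its range be the null space of $R$. If
$\ip{f_j}y=1$, then
\[
  \frac pd=\sum_i\ip{f_j}{f_i}\ip{f_i}y\le1+\alpha\sum_{i\ne j}|\ip{f_i}y| .
\]
So $\sum_i|\ip{f_i}y|\ge1+(p-d)/(d\alpha)$, and Lemma~\ref{lem:null}(c)
gives the bound for every $k$-subset.
\end{proof}

\begin{coro}\label{cor:few}
For every fixed $d\ge2$,
\[
  \limsup_{r\to\infty}\frac{\rho^*(r,r+d-1)}r\le\frac1{\sqrt{d+\eta_d}}\,.
\]
If $d$ is a power of $4$, the corresponding lower limit is at least
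$1/\sqrt{d+4}$.
\end{coro}

\begin{proof}
The first claim follows from Theorem~\ref{thm:few}. If $d$ is a power of
$4$, then $\R^d$ has $d/2+1$ mutually unbiased orthonormal bases
\cite{CCKS}, and their union is a tight frame with $p=d(d+2)/2$ and
$\alpha=1/\sqrt d$. By Proposition~\ref{prop:bc}, the lower limit is at least
$(d^{3/2}+2)/(d(d+2))$. It remains to note that
$(d+4)(d^{3/2}+2)^2\ge d^4+4d^3+4d^2$.
\end{proof}

Thus, for these $d$ and to leading order in $r$, the guarantee for volume
with four more rows is at least as good as any guarantee on the certificate
with $k$ rows.

\subsection{Polynomial running time}

\begin{prop}
For rational $A$ and rational $\epsilon\in(0,1]$, a $(1+\epsilon)$-local
maximizer of $\Phi_1$ or $\Phi_2$ can be found in time polynomial in
$1/\epsilon$ and the encoding length of $A$.
\end{prop}

\begin{proof}
As in \cite[Section~4.1]{FL}, replace $R$ by $r$ independent rows of $A$ with
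denominators cleared. This multiplies each objective by a constant. On
supports, the logarithm of each objective now ranges over an interval of
polynomial length, by integrality of the minors, Hadamard's inequality, and
$0\le\gamma\Psi\le T$. Start from any support, evaluate these logarithms to
within $\epsilon/16$, and accept a swap when the computed increase exceeds
$\epsilon/4$. Every accepted swap gains at least $\epsilon/8$, so there are
polynomially many. At termination, no swap gains more than
$3\epsilon/8\le\ln(1+\epsilon)$.
\end{proof}

\section{Local search on the $2{,}1$-norm}\label{sec:direct}

Set $z(K):=+\infty$ if $K$ is not a support. A support $K$ is a \emph{local
minimizer of $z$} if $z(K-j+l)\ge z(K)$ for all $j\in K$ and $l\notin K$. It
is \emph{strict} if all of these inequalities are strict. Put
$\bar k:=\binom{r+1}2$.

\begin{theo}\label{thm:threshold}
Let $2\le r\le k$.
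\begin{enumerate}
\item[(a)] If $k\le\bar k-2$, then for every $M$ there is a rank-$r$ matrix
  $A\in\R^{r\times(k+2)}$ with a strict local minimizer $K$ of $z$ such that
  $|K|=k$ and $z(K)>Mz^*$.
\item[(b)] If $k=\bar k-1$, then every local minimizer $K$ of $z$ with
  $|K|=k$ satisfies $z(K)\le\frac{15r}{r-1}\,z^*\le30z^*$.
\item[(c)] If $k\ge\bar k$, then every local minimizer $K$ of $z$ with
  $|K|=k$ satisfies $z(K)=z^*$.
\end{enumerate}
\end{theo}

Throughout this section, $x_j$ is the $j$-th row of $X$, written as a column
vector.

\subsection{Unbounded loss}

In the construction, two cheap columns can supply almost all of the
right-hand side when they are used together. Either one alone is worth less
than the column that it would displace.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
\emph{The points.} The hypotheses imply $r\ge3$. Let $\mathcal F$ be the
space of polynomials in $w\in\R^{r-2}$ spanned by those of degree at most $2$
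and by the cubics $w_1^2w_i$, $1\le i\le r-2$. Its dimension is
$\binom r2+r-2=\bar k-2$. Let $\mathcal F_0$ be the $r$-dimensional subspace
spanned by the affine functions and $w_1^2$.

Choose $r$ points whose evaluation functionals are independent on
$\mathcal F_0$. Extend them to points $w^1,\ldots,w^k$ whose evaluation
functionals are independent on $\mathcal F$. Both spaces are invariant under
translation, so we may assume that $\sum_jw^j=0$. Subtracting a
least-squares affine fit from $w_1^2$ gives a polynomial $\phi$ with
$\sum_j\phi(w^j)=0$ and $\sum_j\phi(w^j)w^j=0$.

Fix $\delta\in(0,1)$. For $j\in K:=\{1,\ldots,k\}$, put
\[
  b_j:=(1,\delta w^j)\in\R^{r-1},\qquad p_j:=\frac{b_j}{\norm{b_j}},\qquad
  y_j:=\frac{\phi(w^j)}{\norm{b_j}},\qquad t_j:=\norm{b_j}^2 .
\]
Let $\Lambda:=\sum_jt_jp_jp_j^\top$, which is positive definite, and note
that $\sum_jt_jy_jp_j=0$. We shall need the following property:
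\begin{equation}\label{eq:dep}
  \lambda\ne0,\quad\sum_j\lambda_jp_jp_j^\top=0,\quad
  a=\sum_j\lambda_jy_jp_j
  \qquad\Longrightarrow\qquad a_1=0\ \text{ and }\ a\ne0 .
\end{equation}
Indeed, the functional $F\mapsto\sum_j\lambda_jF(w^j)/t_j$ vanishes on the
polynomials of degree at most $2$. Its value at $\phi$ is $a_1$, so $a_1=0$.
If $a=0$, it also vanishes at every $\phi w_i$, and hence on $\mathcal F$.
This contradicts the choice of the points.

\emph{The instance.} For $\sigma>0$, let $C\in\R^{r\times(k+2)}$ have the
columns $(p_j,y_j)$, $j\in K$, and two further columns
$\delta^{-1}(\pm e_1,1/\sigma)$, with indices $l_\pm$. The submatrix $C_K$
has rank $r$. For $\tau\ge0$ and a support $S$ of $C$, define
\[
  \zeta_\tau(S):=\min\{\norm X_{2,1}:C_SX=\diag(\Lambda,\tau)\}.
\]
For $\tau>0$, this is $z(S)$ for the matrix $A:=\diag(\Lambda,\tau)^{-1}C$.
The minimum is a norm of the right-hand side, so it is continuous in $\tau$.
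It is therefore enough to prove the required strict inequalities at
$\tau=0$. There the last column of $X$ can be taken to be zero, so we let
$x_j\in\R^{r-1}$.

\emph{The loss.} A solution on $K$ satisfies $\sum_jp_jx_j^\top=\Lambda$, so
its cost is at least $\tr\Lambda$. The solution $x_j=t_jp_j$ attains this
value. Thus $\zeta_0(K)=\tr\Lambda\ge k$. On the other hand,
\[
  x_j:=\norm{b_j}(b_j-e_1)\quad(j\in K),\qquad
  x_{l_\pm}:=\pm\tfrac12k\delta\,e_1
\]
is feasible on $N$, because $\sum_jb_j=ke_1$ and $\sum_j\phi(w^j)w^j=0$.
Its cost is $O(\delta)$, uniformly in $\sigma$. Choose $\delta$ so small that
$\zeta_0(K)>M\zeta_0(N)$ for all $\sigma$.

\emph{Local minimality.} We claim that, for small $\sigma$, every solution
on a set $K-i+l_\pm$ costs more than $\tr\Lambda$. Otherwise there are an
index $i$, a sign, and a sequence $\sigma\to0$ with solutions that have
$x_i=0$ and cost at most $\tr\Lambda$. For such a solution, put
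$a:=\sum_{j\in K}y_jx_j$. The constraints say that
\[
  x_{l_\pm}=-\delta\sigma a,\qquad
  \sum_{j\in K}p_jx_j^\top=\Lambda\pm\sigma e_1a^\top .
\]
Taking the trace, we can write the bound on the cost as
\[
  \sum_{j\in K}\big(\norm{x_j}-\ip{p_j}{x_j}\big)
  +\sigma\big(\delta\norm a\pm a_1\big)\le0 .
\]
The terms of the first sum are nonnegative, so $\delta\norm a\le|a_1|$. The
solutions are bounded, so these terms also tend to zero. A limit point
therefore has $x_j=t'_jp_j$ for $j\in K$, with $t'_i=0$ and
$\sum_jt'_jp_jp_j^\top=\Lambda$, and it still satisfies
$\delta\norm a\le|a_1|$. This contradicts \eqref{eq:dep} for
$\lambda:=t'-t\ne0$.
\end{proof}

\subsection{Bounded loss}

We use the dual description from \cite[Section~3]{FL}:
$z(K)=\max\{\tr\Lambda:\norm{\Lambda^\top r_j}\le1\text{ for }j\in K\}$.

\begin{lemm}[standard; cf.\ \cite{Sagnol}]\label{lem:kkt}
Let $K$ be a support, let $X$ and $\Lambda$ be primal and dual optimal for
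$z(K)$, and put $t_j:=\norm{x_j}$ and $p_j:=\Lambda^\top r_j$.
\begin{enumerate}
\item[(i)] $\Lambda$ is symmetric positive definite,
  $\Lambda=\sum_{j\in K}t_jp_jp_j^\top$, and $\norm{p_j}=1$ when $t_j>0$.
\item[(ii)] If $z(K+l)=z(K)$ for every $l\notin K$, then $z(K)=z^*$.
\item[(iii)] If some $t_j$, $j\in K$, is zero, or if the matrices
  $p_jp_j^\top$, $j\in K$, are linearly dependent, then $z(K-i)=z(K)$ for
  some $i\in K$.
\end{enumerate}
\end{lemm}

\begin{proof}
Complementary slackness gives $x_j=t_jp_j$. So $RX=I_r$ implies
$\Lambda=(\sum_jt_jr_jr_j^\top)^{-1}$, which proves (i). If $z(K+l)=z(K)$,
then $X$ is also optimal on $K+l$. The same formula shows that the dual
optimum on $K+l$ is $\Lambda$, so $\norm{p_l}\le1$. This proves (ii). In
(iii), the first case is immediate. If all $t_j$ are positive, move $t$ along
a linear dependence until a coordinate vanishes. The rows $t_jp_j$ remain
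feasible, and their cost remains $\tr\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
The space of symmetric $r\times r$ matrices has dimension $\bar k<|K+l|$. So
Lemma~\ref{lem:kkt}(iii), applied to $K+l$, gives an $i$ with
$z(K+l)=z(K+l-i)\ge z(K)$. Now apply part (ii) of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
If $z(K-i)=z(K)$ for some $i$, then local minimality and
Lemma~\ref{lem:kkt}(ii), applied to $K-i$, give $z(K)=z^*$. So we may assume
that $t_j>0$ and $\norm{p_j}=1$ for all $j\in K$, and that the matrices
$p_jp_j^\top$, $j\in K$, form a basis of a hyperplane
$\mathcal L=\{G:\tr(\Delta G)=0\}$ in the space of symmetric matrices. Here
$\Delta$ is symmetric, and $\Lambda\in\mathcal L$.

Let $\lambda_1\ge\cdots\ge\lambda_r$ be the eigenvalues of $\Lambda$, and let
$\Pi$ be the orthogonal projector onto the first $r-1$ vectors of a
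corresponding orthonormal eigenbasis. We shall prove that
$\norm{\Pi p_l}\le15$ for all $l\in N$. This suffices: the constraint
$RX=I_r$ is equivalent to $\sum_jp_jx_j^\top=\Lambda$, so every feasible $X$
satisfies
\[
  \tfrac{r-1}r\,z(K)\le\tr(\Pi\Lambda)=\sum_j\ip{\Pi p_j}{x_j}
  \le15\norm X_{2,1}.
\]
Fix $u:=p_l$. We may assume that $\norm u>15$, so that $l\notin K$.

\emph{A consequence of local minimality.} For
$G=\sum_{j\in K}t'_jp_jp_j^\top\in\mathcal L$ and $\tau\ge0$ such that
$G_\tau:=G+\tau uu^\top$ is positive definite, put
\[
  f(G,\tau):=\tfrac12\big(\tr G+\tau+\tr(\Lambda G_\tau^{-1}\Lambda)\big).
\]
This function is convex, and $f(\Lambda,0)=z(K)$. If $t'\ge0$, then the rows
$x_j=t'_j\Lambda G_\tau^{-1}p_j$ and $x_l=\tau\Lambda G_\tau^{-1}u$ are
feasible. Their cost is at most $f(G,\tau)$, by the inequality
$\xi\le(1+\xi^2)/2$. It follows that
\begin{equation}\label{eq:sing}
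  f(G,\tau)\ge z(K)\qquad\text{whenever $G$ is singular.}
\end{equation}
Indeed, a singular $G$ has some $t'_j\le0$. If $f(G,\tau)<z(K)$, follow the
segment from $(\Lambda,0)$ to $(G,\tau)$ until a weight in $K$ first
vanishes. By convexity, this point gives an improving swap.

\emph{A family of singular matrices.} Put $\nu:=u^\top\Lambda^{-1}u$. Call
$w$ \emph{admissible} if $w^\top\Lambda^{-1}u=0$ and
$w^\top\Lambda^{-1}w=\nu$. For admissible $w$ and $\sigma\in\R$, let
\[
  G:=\Lambda+\nu^{-1}\big(\sigma(uw^\top+wu^\top)+(\sigma^2-1)uu^\top\big).
\]
Write $\Lambda=CC^\top$, where $C$ is square with first two columns
$u/\sqrt\nu$ and $w/\sqrt\nu$. Then
\[
  C^{-1}G_\tau C^{-\top}=
  \begin{pmatrix}\sigma^2+\tau\nu&\sigma\\ \sigma&1\end{pmatrix}\oplus I_{r-2}.
\]
So $G$ is singular, $G_\tau$ is positive definite for $\tau>0$, and
\[
  \tr(\Lambda G_\tau^{-1}\Lambda)
  =\tr\Lambda-\frac{\norm u^2}\nu+\frac{\norm{u-\sigma w}^2}{\tau\nu^2}\,.
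\]
Moreover, $G\in\mathcal L$ exactly when
\begin{equation}\label{eq:root}
  2\sigma\,u^\top\Delta w+(\sigma^2-1)\,u^\top\Delta u=0 .
\end{equation}
For a root $\sigma$ of \eqref{eq:root}, apply \eqref{eq:sing} with
$\tau=\norm{u-\sigma w}/\nu$. This gives
\[
  2\sigma\ip uw+(\sigma^2-2)\norm u^2+2\norm{u-\sigma w}\ge0 .
\]
Since $2\norm u\le\norm u^2/5$, the triangle inequality yields
\begin{equation}\label{eq:key}
  2\sigma\ip uw+2|\sigma|\norm w\ge\big(\tfrac95-\sigma^2\big)\norm u^2 .
\end{equation}
In particular, $0$ is not a root, so $u^\top\Delta u\ne0$.

Replacing $w$ by $-w$ if necessary, write $\ip uw=c\norm w$ with $c\ge0$.
The roots of \eqref{eq:root} are $\sigma$ and $-1/\sigma$ for some
$\sigma>0$. For these two roots, \eqref{eq:key} becomes
\[
  2\sigma(c+1)\norm w\ge\big(\tfrac95-\sigma^2\big)\norm u^2,\qquad
  2\sigma(c-1)\norm w\le\big(1-\tfrac95\sigma^2\big)\norm u^2 .
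\]
Hence $\frac95(c-1)\le c+1$, that is, $c\le7/2$. Applying \eqref{eq:key} to a
root of modulus at most $1$ now gives
$9\norm w\ge\frac45\norm u^2\ge12\norm u$. We have shown that every
admissible $w$ satisfies
\begin{equation}\label{eq:two}
  |\ip uw|\le\tfrac72\norm w,\qquad\norm w\ge\tfrac43\norm u .
\end{equation}

\emph{Conclusion.} Write $u=\kappa\Lambda^{-1}u+g$, with $g$ orthogonal to
$\Lambda^{-1}u$. Then $\kappa>0$ and $\norm u^2=\kappa\nu+\norm g^2$. If
$g\ne0$, then a multiple of $g$ is admissible, so \eqref{eq:two} gives
$\norm g\le7/2$. The span of the last two eigenvectors also contains an
admissible $w$, and for it
\[
  \lambda_{r-1}\nu\ge\norm w^2\ge\tfrac{16}9\norm u^2\ge\tfrac{16}9\kappa\nu .
\]
So $1-\kappa/\lambda_i\ge7/16$ for $i\le r-1$. Since
$\Pi g=(I-\kappa\Lambda^{-1})\Pi u$, we conclude that
$\norm{\Pi u}\le\frac{16}7\cdot\frac72=8$.
\end{proof}

\begin{rema}
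The threshold in part (c) is also exact. Take $\bar k$ unit vectors $p_j$
for which the matrices $p_jp_j^\top$ are independent, let $\Lambda$ be the
sum of these matrices, and let $A$ have the columns $\Lambda^{-1}p_j$. Then
$z^*=\tr\Lambda$, and the unique optimal solution is $x_j=p_j$. So every
support of size $\bar k-1$ has loss larger than $1$.
\end{rema}

\section{Concluding remarks}

Volume gives the best possible certificate bound precisely at the sizes of
equiangular tight frames. With one extra row, a different norm of the same
minors gives the optimal leading constant $2/3$. We have not determined the
optimal constant for two or more extra rows. For two, apply
Proposition~\ref{prop:bc} to the six diagonals of the icosahedron. Together
with Corollary~\ref{cor:few}, this places every limit point of
$\rho^*(r,r+2)/r$ between $(1+\sqrt5)/6>0.539$ and $\sqrt{65/201}<0.569$,
whereas volume gives $1/\sqrt3>0.577$. More generally, we do not know whether
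matrices with $k+1$ columns are asymptotically the worst for every fixed
$k-r$, as they are for $k-r=1$.

The lower bounds on $\rho^*$ do not apply to methods that adapt the support
to one given norm, such as the rounding of A-optimal designs in \cite{NST}.
Theorem~\ref{thm:threshold} shows that single swaps on $z$, from an arbitrary
start, cannot take the place of such methods when $k\le\binom{r+1}2-2$. The
polishing step of \cite{FL} keeps a guarantee in this range because it
starts from a volume local maximizer.

\end{document}
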